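# Root-n Inference for Vector Copulas in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector copulas describe the dependence between random vectors through optimal transport ranks, whose empirical versions converge more slowly as the dimension grows. This paper shows that the parameter of a vector copula can nevertheless be estimated from i.i.d. data at rate $\sqrt n$ in every dimension, with a centered normal limit that does not depend on the marginals. The unknown multivariate marginals need only be absolutely continuous, with a finite moment of a given, arbitrarily small order. The copula family must be identified, have positive analytic densities, and not be *diffusive*: its derivative in the parameter must not be reproduced by differential operators acting on each vector separately. We verify these conditions for Kendall vector copulas with Clayton ($\theta>0$), Frank and Gumbel ($\theta>1$) nesting copulas, and for Student's $t$ vector copulas with cross-correlation matrix $\rho I$, for all but countably many $\rho$. The Gaussian vector copula shows that the uniform version of the result requires some condition of this kind.

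## 1. Introduction

Much of the statistical use of copulas rests on one result. Let two random variables have unknown continuous marginals and a copula in a regular parametric family. Genest, Ghoudi and Rivest (1995) show that maximizing the copula likelihood at the empirical ranks gives
$$\sqrt n\,(\hat\theta-\theta)\Rightarrow N(0,\Sigma(\theta)),\tag{1.1}$$
where neither the rate nor the variance depends on the marginals. Confidence sets for dependence are therefore available without a model for marginal behavior. This is the basis of semiparametric copula econometrics, see for instance Chen and Fan (2006).

Fan and Henry (2023) extend copula modeling to random vectors. They replace the probability integral transform with the vector rank of Chernozhukov, Galichon, Hallin and Henry (2017), prove a vector Sklar theorem, and construct Kendall and elliptical families. They fit these to two groups of stock indices to study financial contagion, and single out estimation and inference as the main problem left open.

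However, the argument behind (1.1) does not carry over. Empirical vector ranks are not invariant to changes in the marginals. In dimension $d_k\geq3$, their error is of order $n^{-1/d_k}$ even for smooth marginals, so the quadratic term in an expansion ceases to be negligible once $d_k\geq4$. The linear term solves an elliptic equation whose coefficients depend on the marginal, and its analysis requires smoothness.

This paper recovers (1.1) in every dimension. The idea is that errors in the ranks act on each vector separately, whereas the copula parameter acts on both jointly. The model can tell the two apart, unless its density $c_\theta(u,v)$ satisfies
$$t^\top\partial_\theta c_\theta=L_1c_\theta+L_2c_\theta\tag{1.2}$$
for some $t\neq0$ and some differential operators $L_1$ in $u$ and $L_2$ in $v$, without terms of order zero. We call such families diffusive.

First, for identified families with positive analytic densities that are not diffusive, we construct an estimator from i.i.d. data that satisfies (1.1), together with a consistent variance estimator (Theorem 1). The marginals may be any absolutely continuous distributions with a finite moment of a given order $\kappa>0$. Their densities may be unbounded and nowhere continuous, and their supports are unrestricted.

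Second, we verify the conditions for the Clayton ($\theta>0$), Frank and Gumbel ($\theta>1$) Kendall vector copulas used in the contagion study. We also verify them for Student's $t$ vector copula with cross-correlation $\rho I$ and unknown degrees of freedom, when $\arccos(\rho)/\pi$ is irrational (Theorem 2).

Third, a short argument shows that the uniform form of Theorem 1 fails for the Gaussian vector copula, which is diffusive, when one vector has dimension at least nine (Proposition 1).

### Related literature

Rates for empirical vector ranks and transport maps are given by Ghosal and Sen (2022) and Manole, Balakrishnan, Niles-Weed and Wasserman (2024). Deb and Sen (2023) and Shi, Hallin, Drton and Han (2022) obtain distribution-free tests of independence. For functionals of the empirical transport, the closest limit theorems are those of González-Sanz, Mordant and Sheng (2026) and Kono (2026). They hold in dimension at most three, for smooth densities on smooth bounded domains. The first of these papers also shows that the empirical potential converges no faster than $n^{-2/d}$ in dimension $d\geq5$.

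Projecting a score off higher derivatives of a likelihood is an idea of Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024) combine higher-order orthogonality with sample splitting to allow slowly estimated nuisance parameters. Related expansions for small measurement errors appear in Chesher (1991) and Evdokimov and Zeleneev (2023). Gaussian obstructions in the partially linear model are found by Mackey et al. (2018) and Jin, Mackey and Syrgkanis (2025).

We use these ideas, and must overcome two further difficulties. Both arguments of the copula are mismeasured, and orthogonality in each argument does not remove the product of the two errors. Moreover, for general marginals, we have no rate for the ranks to start from.

### Notation and conventions

For $k=1,2$, let $\mu_k$ be the uniform distribution on $[0,1]^{d_k}$, and let $d=d_1+d_2$. Points of the two cubes are written $u$ and $v$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The Lebesgue measure of $A$ is $|A|$. A dot denotes the gradient in $\theta$, and $\Phi$ is the standard normal distribution function, applied componentwise. Constants $C$ may change from line to line.

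### Organization of the paper

Section 2 presents the estimator and the main theorem. Section 3 treats parametric families. Appendix A contains the results on empirical vector ranks, and Appendix B the remaining proofs.

## 2. Vector Copula Models and Root-n Inference

### 2.1 Vector copula models

By McCann (1995), for every distribution $P_k$ on $\mathbb R^{d_k}$ there is a convex function $\psi_k$ on the cube whose gradient pushes $\mu_k$ to $P_k$, and this gradient is almost everywhere unique. If $P_k$ is absolutely continuous, the gradient $R_k=\nabla\psi_k^*$ of the convex conjugate is almost everywhere its inverse. It is called the vector rank.

The vector copula of $(Y_1,Y_2)\sim P$ is the distribution of $(U_1,U_2)=(R_1(Y_1),R_2(Y_2))$. We observe $n$ independent copies of $(Y_1,Y_2)$, and suppose that the vector copula has density $c_{\theta_0}$ in a family $\{c_\theta:\theta\in\Theta\}$. Equivalently,
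$$\frac{dP}{d(P_1\otimes P_2)}(y_1,y_2)=c_{\theta_0}(R_1(y_1),R_2(y_2)).\tag{2.1}$$

Copula densities are often unbounded near the boundary, so we work in the interior. Fix closed cubes $D_k$ and $D_k^+$ of positive volume, with $D_k\subset\operatorname{int}D_k^+$ and $D_k^+\subset(0,1)^{d_k}$. Write $D=D_1\times D_2$ and $D^+=D_1^+\times D_2^+$.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact, $\theta_0$ is interior, and $c_{\theta_0}>0$ almost everywhere. On a neighborhood of $\Theta\times D^+$, the function $c_\theta(u,v)$ is infinitely differentiable, and it is real analytic in $(u,v)$. The map $\theta\mapsto c_\theta|_D$ is injective.

**Assumption 2.** The marginals are absolutely continuous, and $\mathbb E\|Y_k\|^\kappa<\infty$ for $k=1,2$, where $\kappa\in(0,1]$ is given.

### 2.2 Diffusive families

Suppose that we can measure $U_1$ only with a small error that is a function of $Y_1$. By Taylor's formula, the density we see differs from $c_\theta$ by a combination of its derivatives in $u$, with coefficients that do not involve $v$. This suggests the following definition.

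**Definition 1 (Diffusive families).** The family is *diffusive of order $q$ at $\theta$* if there are $t\in\mathbb R^p\setminus\{0\}$ and measurable functions $a_\alpha$, $b_\beta$ such that, almost everywhere on $D$,
$$t^\top\dot c_\theta(u,v)=\sum_{1\le|\alpha|\le q}a_\alpha(u)\,\partial_u^\alpha c_\theta(u,v)+\sum_{1\le|\beta|\le q}b_\beta(v)\,\partial_v^\beta c_\theta(u,v).\tag{2.2}$$

This is a property of the copula family alone. When it fails, there is a weight function that responds to the parameter and ignores the rank errors up to order $q$. For $h\in L^2(D)$, define
$$T_\theta h=\left(\Big(\int h\,\partial_u^\alpha c_\theta\,dv\Big)_{1\le|\alpha|\le q},\ \Big(\int h\,\partial_v^\beta c_\theta\,du\Big)_{1\le|\beta|\le q}\right).$$
This is a bounded operator into a product of copies of $L^2(D_1)$ and $L^2(D_2)$. It acts componentwise on vectors of functions.

**Lemma 1.** *Under Assumption 1, if the family is not diffusive of order $q$ at $\theta_0$, there is a unique $g\in L^2(D)^p$ of smallest norm such that $T_{\theta_0}g=0$ and $\int g\,\dot c_{\theta_0}^\top=I_p$.*

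Extend $g$ by zero outside $D$. The influence function of our estimator will be
$$\ell(u,v)=g(u,v)-\int (gc_{\theta_0})(u,v')\,dv'-\int (gc_{\theta_0})(u',v)\,du'+\int gc_{\theta_0}.\tag{2.3}$$
It has mean zero and finite variance under $c_{\theta_0}$.

### 2.3 The estimator

Let $\gamma=\kappa/(13d^2(d+3))$ and fix an integer $q\ge1/(2\gamma)$. Set
$$\delta=1/\lceil n^\gamma\rceil,\qquad\eta=\delta^{d+3},\qquad\zeta=\delta^{d+1},\qquad\tau=n^{-1/2}\delta^{-d}.\tag{2.4}$$
Split the data into three subsamples. The first two have size $m=\lfloor n/\log n\rfloor$.

**Step 1 (Screened ranks).** Let $\hat\psi_k$ be a convex function whose gradient pushes $\mu_k$ to the empirical distribution of $Y_k$ in the first subsample. Let $\hat R_k(y)$ minimize $u\mapsto\hat\psi_k(u)-u^\top y$ over $D_k^+$. Call $y$ *accepted* if $\hat R_k(y)\in D_k$, and every point of $D_k^+$ at which this function is within $2\eta^3$ of its minimum lies within distance $\eta$ of $\hat R_k(y)$.

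**Step 2 (Local polynomials).** Cut $D_k$ into $\delta^{-d_k}$ congruent cubic cells. On each cell, take an orthonormal basis of the polynomials of degree at most $q$, extended by zero. Stack these functions in a vector $e_k$, and put
$$\tilde x_k(y)=1\{y\text{ accepted}\}\,e_k(\hat R_k(y)).$$
Let $\mathbb E_m$ denote averages over the second subsample. The matrix $\hat H_k=\mathbb E_m\tilde x_k\tilde x_k^\top$ is block diagonal, with one block per cell. Retain the cells whose block is within $1/2$ of the identity. Call their union $S_k$, and let $S=S_1\times S_2$. Delete the coordinates of all other cells, and define
$$x_k=\hat H_k^{-1}\tilde x_k,\qquad\iota_k=\int e_k,\qquad[h]=\int_Sh\,e_1e_2^\top,\qquad M(\theta)=[c_\theta].$$

**Step 3 (Calibration).** Let $(\bar\theta,X_1,X_2)$ minimize
$$\big\|X_1(\mathbb E_mx_1x_2^\top)X_2^\top-M(\theta)\big\|_F+\sum_{k=1}^2\|X_k\mathbb E_mx_k-\iota_k\|$$
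over $\theta\in\Theta$ and block diagonal matrices with $\|X_k-I\|\le\zeta$. Put $z_k=X_kx_k$.

**Step 4 (Weights).** Let $\hat g$ minimize $\|h\|^2+\tau^{-2}\|T_{\bar\theta}h\|^2$ over $h\in L^2(S)^p$, subject to $\int h\,\dot c_{\bar\theta}^\top=I_p$.

**Step 5 (Correction).** For $j\le p$, put
$$\hat\ell_j(y_1,y_2)=\big\langle[\hat g_j],\,z_1(y_1)z_2(y_2)^\top-M(\bar\theta)\big\rangle-\sum_{k=1}^2\Big(\int\hat g_jc_{\bar\theta}\,e_k\Big)^{\!\top}\big(z_k(y_k)-\iota_k\big).$$
Let $\hat\theta$ be $\bar\theta$ plus the mean of $\hat\ell$ over the third subsample, and let $\hat\Sigma$ be the sample covariance of $\hat\ell$ over that subsample.

Minimizers are chosen measurably. If a step cannot be carried out, the output is arbitrary. The proof shows that this has vanishing probability.

### 2.4 Margin-free limit theorem

**Theorem 1.** *Let $d_1,d_2\ge1$ be arbitrary. Suppose that Assumptions 1 and 2 hold, and that the family is not diffusive of order $q$ at $\theta_0$, with $q$ as in Section 2.3. Then the following properties hold.*

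1. *$\displaystyle\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\ell(U_{1i},U_{2i})+o_P(1)$.*
2. *$\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\Sigma)$, where $\Sigma=\int\ell\ell^\top c_{\theta_0}$ is positive definite. It depends on the family, $\theta_0$, $D$ and $q$, and not on the marginals.*
3. *$\hat\Sigma\to\Sigma$ in probability.*
4. *These statements hold uniformly over any class of marginals whose moments of order $\kappa$ are uniformly bounded and whose densities $f$ satisfy $\lim_{t\to\infty}\sup_f\int_{\{f>t\}}f=0$.*

Part (1) says that the estimator behaves like an average over the true ranks, which are not observed. By Parts (2) and (3), the usual Wald ellipsoid has asymptotically exact coverage and diameter of order $n^{-1/2}$. Part (4) covers, for example, all marginals with a common bound on the density and the moment.

The role of Step 3 deserves comment. Up to negligible terms, the rank errors turn $M_0=M(\theta_0)$ into $(I+E_1)M_0(I+E_2)^\top$, with small block diagonal matrices $E_k$. The weights of Step 4 and the centering in Step 5 remove the terms $E_1M_0$ and $M_0E_2^\top$. The product $E_1M_0E_2^\top$ remains, and it may be far larger than $n^{-1/2}$. Calibration need not make $E_1$ or $E_2$ any smaller. It forces their effects to cancel almost exactly, and the product can then be rewritten as an error in one argument only. This is identity (B.5) below.

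With more than two vectors, the vector copula of any pair is the corresponding margin of the full vector copula. Theorem 1 therefore applies whenever one pair satisfies its assumptions.

## 3. Parametric Vector Copula Families

### 3.1 Kendall and Student vector copulas

Let $K_r$ be the distribution function of a product of $r$ independent uniform variables. The Kendall vector copula with nesting copula density $c^0_\theta$ has density
$$c_\theta(u,v)=c_\theta^0\Big(K_{d_1}\big(\textstyle\prod_ju_j\big),\,K_{d_2}\big(\prod_jv_j\big)\Big).\tag{3.1}$$
The formula in the arXiv version of Fan and Henry (2023) carries an extra product of the coordinates, which must be dropped for it to integrate to one.

For $d_1=d_2$, Student's $t$ vector copula with $\nu$ degrees of freedom and cross-correlation $\rho I$ has density
$$c_{\nu,\rho}(u,v)=\frac{f_{\nu,\rho}(J_\nu(u),J_\nu(v))}{f_\nu(J_\nu(u))\,f_\nu(J_\nu(v))}.\tag{3.2}$$
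Here $f_{\nu,\rho}$ is the Student density with scale matrix $\left(\begin{smallmatrix}I&\rho I\\\rho I&I\end{smallmatrix}\right)$, and $f_\nu$ is its marginal on $\mathbb R^{d_1}$. The map $J_\nu$ is $\Phi^{-1}$ followed by the increasing radial map that pushes $N(0,I)$ to $f_\nu$. For this family, we take $D_k^+$ not to contain the center of the cube.

**Theorem 2.** *The following families satisfy Assumption 1 for every compact $\Theta$ in the stated range and every interior $\theta_0$, and are not diffusive of any order at $\theta_0$.*

1. *For arbitrary $d_1,d_2$, the Kendall vector copulas with Clayton ($\theta>0$), Gumbel ($\theta>1$) or Frank ($\theta\in\mathbb R$) nesting copula.*
2. *For arbitrary $d_1=d_2$, the family (3.2) with $\theta=(\nu,\rho)\in(0,\infty)\times(-1,1)$, provided that $\arccos(\rho_0)/\pi$ is irrational.*

*Theorem 1 therefore applies to them, for every $\kappa$.*

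In the Kendall models, the delta method gives confidence intervals for Kendall's tau of the nesting copula. This is the measure of contagion that Fan and Henry report.

### 3.2 Gaussian vector copulas

Let $\Omega$ be a $d_1\times d_2$ matrix with $0<\|\Omega\|\le1$. The Gaussian vector copula with cross-correlation $\theta\Omega$, $0<\theta<1$, is the distribution of $(\Phi(Z_1),\Phi(Z_2))$, where $Z_1,Z_2$ are jointly Gaussian, each standard normal, with cross-covariance $\theta\Omega$. In the coordinate $z=\Phi^{-1}(u)$, Mehler's formula gives
$$\theta\,\partial_\theta c_\theta=z^\top\nabla_zc_\theta-\Delta_zc_\theta.$$
The family is thus diffusive of order two. The next result shows that the last hypothesis of Theorem 1 cannot simply be deleted, whatever the estimator.

**Proposition 1.** *In this family, let $d_1\ge9$ and let $P_2$ be standard normal. Let $\mathcal P$ be the class of distributions $P_1$ with density at most one and $\mathbb E\|Y_1\|^2\le4d_1$. For any sequence of estimators, the set of $\theta$ at which $\sqrt n(\hat\theta-\theta)$ is bounded in probability uniformly over $\mathcal P$ has Lebesgue measure zero.*

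## Concluding remarks

Slow convergence of vector ranks does not prevent parametric-rate inference on between-vector dependence. Under the conditions of Theorem 1, optimal transport only has to locate most observations roughly, and the copula model supplies the remaining precision.

The result is asymptotic, is pointwise in $\theta_0$, and concerns independent observations. The tuning in Section 2.3 is chosen to keep the proof short and makes $q$ very large, so we claim neither efficiency nor good behavior in small samples. We have not shown that every diffusive family fails to admit root-$n$ inference. Student families with a general cross-correlation matrix, and Kendall families with a Gaussian nesting copula, are not covered.

## Appendix A. Empirical vector ranks

We drop the index $k$, except in $d_k$. Potentials are lower semicontinuous and equal to $+\infty$ outside the cube. Their conjugates are finite, with subgradients in the cube.

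For a convex function $f$ and the $j$th coordinate vector $\mathbf e_j$, write
$$\Delta_j^sf(u)=f(u+s\mathbf e_j)+f(u-s\mathbf e_j)-2f(u).$$
We use two facts. At points of differentiability,
$$0\le f(u\pm s\mathbf e_j)-f(u)\mp s\partial_jf(u)\le\Delta_j^sf(u).$$
If $f$ is $L$-Lipschitz, the integral of $\Delta_j^sf$ along a segment parallel to $\mathbf e_j$ telescopes, and is at most $2Ls^2$.

The first lemma is a local stability bound of the type studied by Gigli (2011), Li and Nochetto (2021) and Delalande and Mérigot (2023). We include a proof because we need it under a weak moment condition.

**Lemma 2.** *If $\mathbb E\|Y\|^\kappa\le B$, then, uniformly in $P$,*
$$\inf_{b\in\mathbb R}\sup_{D^+}|\hat\psi-\psi-b|=O_P\big(m^{-\kappa/(4(d_k+1)^2)}\big).$$

*Proof.* Let $K\subset(0,1)^{d_k}$ be a closed cube containing $D^+$ in its interior. Take $u\in K$ and $y\in\partial\psi(u)$. Monotonicity gives $\|\nabla\psi(u')\|\ge\|y\|/2$ whenever $(u'-u)^\top y\ge\|u'-u\|\|y\|/2$. Such points $u'$ fill a volume bounded below, so Markov's inequality bounds $\|y\|$. The same argument applies to the empirical distribution $P_m$. Both potentials therefore have Lipschitz constant $O_P(1)$ on $K$. Normalize them so that $w=\hat\psi-\psi$ vanishes at a point of $K$.

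The function $h=\psi^*-\hat\psi^*$ is $\sqrt{d_k}$-Lipschitz. Put
$$G(u)=\psi(u)+\psi^*(\nabla\hat\psi(u))-u^\top\nabla\hat\psi(u)\ge0.$$
Then $h(\nabla\hat\psi)=w+G$ and $h(\nabla\psi)\le w$ almost everywhere, so that
$$\int\big[\arctan(w+G)-\arctan w\big]\,d\mu\le\int\arctan h\ d(P_m-P).$$
To bound the right side, let $t=m^{1/(2d_k+2)}$ and cut $[-t,t]^{d_k}$ into $O(t^{2d_k})$ cubes of side at most $1/t$. The supremum over functions with the same sup and Lipschitz bounds as $\arctan h$ has expectation
$$O(t^{-\kappa}+t^{-1}+t^{d_k}m^{-1/2})=O(t^{-\kappa}).$$
On $K$, both $w$ and $G\le\sqrt{d_k}\|\nabla w\|$ are uniformly $O_P(1)$. Hence $\int_KG=O_P(t^{-\kappa})$.

Testing the supremum that defines $\psi^*$ at $u\pm s\mathbf e_j$ gives
$$s|\partial_jw(u)|\le G(u)+\Delta_j^s\psi(u).$$
Integrating over $D^+$ with $s=t^{-\kappa/2}$ yields $\int_{D^+}\|\nabla w\|=O_P(t^{-\kappa/2})$. By Poincaré's inequality, the same bound holds for $\int_{D^+}|w-b|$, where $b$ is the mean of $w$ on $D^+$. Since $w$ has Lipschitz constant $O_P(1)$, we obtain $\sup_{D^+}|w-b|=O_P(t^{-\kappa/(2d_k+2)})$. ∎

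**Lemma 3.** *Under Assumption 2, there is a sequence $\epsilon_n\to0$ such that, with probability tending to one over the first subsample:*

1. *$\|\hat R(y)-R(y)\|\le\eta$ for $P$-almost every accepted $y$;*
2. *$P\{y:R(y)\in D,\ y\text{ not accepted}\}\le\epsilon_n$.*

*This holds uniformly over the classes in Theorem 1(4).*

*Proof.* We have $d_k+1\le d$ and $\eta^3\asymp n^{-3\kappa/(13d^2)}$. By Lemma 2, we may therefore work on the event where $\sup_{D^+}|\hat\psi-\psi-b|\le\eta^3$ for some $b$. Let $\Gamma(y)$ be the set of points of $D^+$ at which $\hat\psi(u)-u^\top y$ is within $2\eta^3$ of its minimum.

Any minimizer of $\psi(u)-u^\top y$ over $D^+$ belongs to $\Gamma(y)$. If $y$ is accepted, this minimizer lies within $\eta$ of $\hat R(y)\in D$, so it is interior to $D^+$ for large $n$. By convexity it is a global minimizer, and hence equals $R(y)$ for almost every $y$. This proves (1).

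Now let $R(y)\in D$ and $u\in\Gamma(y)$. Then $\psi(u)-u^\top y\le-\psi^*(y)+4\eta^3$, so $\psi^*(y\pm s\mathbf e_j)\ge\psi^*(y)\pm su_j-4\eta^3$. Consequently,
$$|u_j-R(y)_j|\le4\eta^3/s+\Delta_j^s\psi^*(y)/s.$$
Take $s=\eta^{3/2}$ and fix $t>0$. The integral of the last term over $[-t,t]^{d_k}$ is $O(t^{d_k-1}\eta^{3/2})$. Outside a subset of that box of measure $O(t^{d_k-1}\eta^{1/2})$, the set $\Gamma(y)$ thus lies within $\eta/2$ of $R(y)$. Such a $y$ is accepted unless $R(y)$ is within $\eta$ of $\partial D$, which has probability $O(\eta)$. Let $n\to\infty$, using absolute continuity, and then let $t\to\infty$. Both limits are uniform under the conditions of Theorem 1(4). ∎

No rate is claimed for $\epsilon_n$, and none is needed.

## Appendix B. Proofs of results in the main text

Write $c=c_{\theta_0}$, $T=T_{\theta_0}$ and $M_0=M(\theta_0)$.

### B.1 Proof of Lemma 1

Let $\mathcal V_u$ be the span in $L^2(D_2)$ of the functions $\partial_u^\alpha c(u,\cdot)$, $1\le|\alpha|\le q$. Let $\mathcal N_1$ be the closed subspace of those $f\in L^2(D)$ with $f(u,\cdot)\in\mathcal V_u$ for almost every $u$. Define $\mathcal N_2$ symmetrically, and put $\mathcal N=\mathcal N_1+\mathcal N_2$.

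The projection $\Pi_1$ on $\mathcal N_1$ acts separately at each $u$. Its coefficients are measurable, since they are given by the Moore–Penrose inverse of a Gram matrix. The same holds for $\Pi_2$. In particular, $\ker T=\mathcal N^\perp$.

**Lemma 4.** *The space $\mathcal N$ is closed. Moreover, let $h\in\ker T$. For each measurable $S=S_1\times S_2\subset D$, there is $h_S\in\ker T$ vanishing outside $S$, such that $\|h_S-h\|\to0$ as $|D\setminus S|\to0$.*

*Proof.* We first show that
$$\sup_{D_2}|\phi|\le C\|\phi\|\qquad\text{for all }u\in D_1,\ \phi\in\mathcal V_u.\tag{B.1}$$
Uniform inequalities of this kind for analytic families go back to Fefferman and Narasimhan (1994).

Write $f(\lambda,v)=\sum_\alpha a_\alpha\partial_u^\alpha c(u,v)$, where $\lambda=(a,u)$ and $\|a\|=1$. Fix $(\lambda_0,v_0)$. The ring of analytic germs at this point is local and Noetherian. Hence the ideal generated by the functions $f_\beta(\lambda)=\partial_v^\beta f(\lambda,v_0)$ is generated by those with $|\beta|\le N$, for some $N$. By Taylor's formula, $f$ belongs to this ideal modulo every power of the maximal ideal. Krull's intersection theorem then gives
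$$f(\lambda,v)=\sum_{|\beta|\le N}f_\beta(\lambda)h_\beta(\lambda,v)$$
with analytic germs $h_\beta$. Let $B$ be a small closed box that is a neighborhood of $v_0$ in $D_2$. For $\lambda$ near $\lambda_0$, this representation and the standard interpolation inequality give
$$\|f(\lambda,\cdot)\|_{C^{N+1}(B)}\le C\|f(\lambda,\cdot)\|_{C^N(B)}\le\tfrac12\|f(\lambda,\cdot)\|_{C^{N+1}(B)}+C'\|f(\lambda,\cdot)\|_{L^2(B)}.$$
Compactness yields (B.1). The symmetric inequality holds as well.

By (B.1), the projection on $\mathcal V_u$ has a kernel $k_u(v,v')$ that is bounded uniformly in $u$. Let $\tilde k_v(u,u')$ be its counterpart for the other vector. Then $\Pi_1\Pi_2$ has the bounded kernel $k_u(v,v')\tilde k_{v'}(u,u')$, so it is compact.

We conclude as in Appendix A.4 of Bickel, Klaassen, Ritov and Wellner (1993). The sum map $\mathsf S(f_1,f_2)=f_1+f_2$ on $\mathcal N_1\times\mathcal N_2$ is such that $\mathsf S^*\mathsf S$ is the identity plus a compact operator. Thus $\mathcal N$ is closed, and
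$$\|f_1\|+\|f_2\|\le C\|f_1+f_2\|\qquad\text{for }(f_1,f_2)\perp\ker\mathsf S.\tag{B.2}$$

Define $h_S$ as $1_Sh$ minus its projection on the closure of $1_S\mathcal N$. It vanishes outside $S$ and is orthogonal to $\mathcal N$. It remains to show that the projection is small.

Represent a given element of $1_S\mathcal N$ as $1_Sf$, where $f=f_1+f_2$ and the pair $(f_1,f_2)$ has smallest norm. Minimality implies that the pair is orthogonal to $\ker\mathsf S$, that $f_1=0$ for $u\notin S_1$, and that $f_2=0$ for $v\notin S_2$. By (B.1) and (B.2),
$$\|1_{D\setminus S}f\|\le C|D_2\setminus S_2|^{1/2}\|f_1\|+C|D_1\setminus S_1|^{1/2}\|f_2\|\le C|D\setminus S|^{1/2}\|f\|.$$
For small $|D\setminus S|$, this gives $\|f\|\le2\|1_Sf\|$. Since $h\perp f$,
$$\Big|\int_Shf\Big|=\Big|\int_{D\setminus S}hf\Big|\le C|D\setminus S|^{1/2}\|h\|\,\|1_Sf\|.$$
The projection therefore has norm at most $C|D\setminus S|^{1/2}\|h\|$. ∎

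To prove Lemma 1, let $\Pi$ be the projection on $\mathcal N$, and put $\Lambda=\int(\dot c-\Pi\dot c)(\dot c-\Pi\dot c)^\top$. If $\Lambda t=0$, then $t^\top\dot c\in\mathcal N$, which is equation (2.2). So $\Lambda$ is invertible. The function
$$g=\Lambda^{-1}(\dot c-\Pi\dot c)$$
satisfies both constraints. Any other solution $h$ has $\int(h-g)g^\top=0$, and hence a larger norm. ∎

### B.2 The effect of rank errors

Let $\mathsf E$ denote expectation over a new observation, with the first two subsamples held fixed. We work on the event of Lemma 3. Put $r=m^{-1/2}\delta^{-d/2}$. The choices (2.4) give
$$r=o(\tau),\qquad\tau\to0,\qquad m^{-1/2}\delta^{-d}=o(\delta^{d+2}),\qquad\delta^{q+1}+r^2+\zeta\tau=o(n^{-1/2}).\tag{B.3}$$

**Lemma 5.** *The average over all cells of the distance between the block of $\hat H_k$ and the identity is $o_P(1)$. In particular, $|D\setminus S|=o_P(1)$. Moreover, $\|\mathsf Ex_kx_k^\top\|\le C$, and there are block diagonal matrices $A_k$ such that*
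$$\|A_k-I\|=O_P(\delta^{d+2}),\qquad\mathsf Ex_k=A_k\iota_k,\qquad\|\mathsf Ex_1x_2^\top-A_1M_0A_2^\top\|_F\le C\delta^{q+1}.$$

*Proof.* We begin with all the cells. On the $\eta$-neighborhood of a cell, its basis polynomials are $O(\delta^{-d_k/2})$ and their gradients are $O(\delta^{-d_k/2-1})$. By Lemma 3(1), the probability that $Y_k$ is accepted with $\hat R_k(Y_k)$ in a given cell is $O(\delta^{d_k})$. Hence $H_k=\mathsf E\tilde x_k\tilde x_k^\top$ has bounded norm. A variance calculation gives $\|\hat H_k-H_k\|_F=O_P(m^{-1/2}\delta^{-d_k})$.

Compare $H_k$ with $I=\mathsf Ee_k(U_k)e_k(U_k)^\top$. The probability that $U_k$ is within $\eta$ of a cell boundary is $O(\eta/\delta)$. Outside this event, an accepted observation has $U_k$ and $\hat R_k(Y_k)$ in the same cell. By Lemma 3, the average distance of the blocks of $H_k$ to the identity is therefore $O(\eta/\delta+\epsilon_n)$. This proves the first assertion, and Markov's inequality gives $|D\setminus S|=o_P(1)$.

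Now keep only the retained cells. Then $\|\hat H_k^{-1}\|\le2$, which bounds $\mathsf Ex_kx_k^\top$. Define $\bar x_k(y)$ like $\tilde x_k(y)$, but evaluate the polynomials of the cell containing $\hat R_k(y)$ at the true rank $R_k(y)$, even if it lies outside that cell. Then
$$\|\bar x_k-\tilde x_k\|\le C(\eta/\delta)\delta^{-d_k/2}.$$
So $A_k=\mathsf Ex_k\bar x_k^\top$ is block diagonal, and
$$\|A_k-I\|=O_P(\eta/\delta+m^{-1/2}\delta^{-d_k})=O_P(\delta^{d+2}).$$
Constants are reproduced on each cell, so $\bar x_k^\top\iota_k=1$ whenever $x_k\neq0$. This gives $\mathsf Ex_k=A_k\iota_k$.

The projection on a product of cells also reproduces the Taylor polynomial of $c$ of degree $q$. Whenever $x_1$ and $x_2$ are nonzero, we thus have
$$|c(R_1,R_2)-\bar x_1^\top M_0\bar x_2|\le C\delta^{q+1}.$$
By (2.1), for any matrix $V$,
$$\big|\langle V,\mathsf Ex_1x_2^\top-A_1M_0A_2^\top\rangle\big|\le C\delta^{q+1}\int|x_1^\top Vx_2|\,dP_1dP_2\le C\delta^{q+1}\|V\|_F.$$
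The last step uses the bound on $\mathsf Ex_kx_k^\top$. ∎

**Lemma 6.** *For every $h\in L^2(S)$ and every block diagonal $E$,*
$$\Big|\langle[h],EM_0\rangle-\Big(\int hc\,e_1\Big)^{\!\top}E\iota_1\Big|\le C\|E\|\big(\|Th\|+\delta^{q+1}\|h\|\big).$$
*The symmetric statement holds for $M_0E^\top$.*

*Proof.* The kernel $k(u,u')=e_1(u)^\top Ee_1(u')$ vanishes unless $u$ and $u'$ lie in the same cell, and $\int|k(u,u')|\,du'\le C\|E\|$. The piecewise polynomial projection of $c(u',\cdot)$ has uniform error $O(\delta^{q+1})$ on $S_2$. Expanding $c(u',v)$ around $u$, we obtain on $S$
$$e_1(u)^\top EM_0e_2(v)=\big(e_1(u)^\top E\iota_1\big)c(u,v)+\sum_{1\le|\alpha|\le q}k_\alpha(u)\,\partial_u^\alpha c(u,v)+O(\|E\|\delta^{q+1}),$$
with $|k_\alpha|\le C\|E\|$. Multiply by $h$ and integrate. ∎

### B.3 Proof of Theorem 1

**Calibration.** Put $E_k=X_kA_k-I$. With probability tending to one, $\|E_k\|\le2\zeta$, and $(\theta_0,A_1^{-1},A_2^{-1})$ is admissible in Step 3.

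The sampling errors of $\mathbb E_m\tilde x_1\tilde x_2^\top$ and $\mathbb E_m\tilde x_k$, taken over all cells, are $O_P(r)$ in Frobenius norm. Deleting cells and multiplying by matrices of bounded norm preserves this bound. By Lemma 5, the minimum in Step 3 is therefore $O_P(r)$. Writing $W=(I+E_1)M_0(I+E_2)^\top-M_0$, we get
$$\|W-(M(\bar\theta)-M_0)\|_F=O_P(r),\qquad\|E_k\iota_k\|=O_P(r).\tag{B.4}$$

Let $N=(I+E_2)^{-1}E_2$, so that $I-N=(I+E_2)^{-1}$. Multiplying the definition of $W$ on the right by $(I-N)^\top$ gives
$$W=E_1M_0+M_0N^\top+WN^\top.\tag{B.5}$$
The matrix $N$ is block diagonal, $\|N\|\le C\zeta$, and $N\iota_2=E_2\iota_2+O_P(\zeta r)$. Apply Lemma 6 to the first two terms of (B.5). Uniformly in $h\in L^2(S)$,
$$\langle[h],W\rangle=\sum_{k=1}^2\Big(\int hc\,e_k\Big)^{\!\top}E_k\iota_k+O_P\Big(\zeta\|Th\|+\zeta\|h\|\,(r+\|W\|_F)\Big).\tag{B.6}$$
We also use the approximation
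$$\langle[h],M(\theta)\rangle=\int hc_\theta+O(\delta^{q+1}\|h\|),\tag{B.7}$$
which is uniform over $\Theta$.

**The preliminary estimator.** Since $\|W\|_F\le C\zeta$, relations (B.4) and (B.7) show that $\|1_S(c_{\bar\theta}-c)\|=o_P(1)$. As $|D\setminus S|=o_P(1)$, compactness and identification give $\bar\theta\to\theta_0$ in probability. It follows that $\|W\|_F\le C\|\bar\theta-\theta_0\|+O_P(r)$.

Apply (B.6) to the components of the function $g_S$ given by Lemma 4. By (B.4) and (B.7), the left side is
$$(I_p+o_P(1))(\bar\theta-\theta_0)+O_P(r).$$
Since $Tg_S=0$, the right side is $O_P(r+\zeta\|\bar\theta-\theta_0\|)$. Hence
$$\|\bar\theta-\theta_0\|+\|W\|_F=O_P(r).\tag{B.8}$$

**The weights.** By (B.8), $\|T_{\bar\theta}-T\|=O_P(r)=o_P(\tau)$. The function $(\int g_S\dot c_{\bar\theta}^\top)^{-1}g_S$ is admissible in Step 4 with probability tending to one, and its objective value is $\|g\|^2+o_P(1)$. Therefore
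$$\|\hat g\|^2\le\|g\|^2+o_P(1),\qquad\|T\hat g\|=O_P(\tau).$$
The components of $\Pi\dot c$ lie in $(\ker T)^\perp$, which is the closure of the range of $T^*$. So $\int\hat g(\Pi\dot c)^\top=o_P(1)$, and $\int\hat gg^\top\to\Lambda^{-1}=\int gg^\top$ in probability. Expanding the square gives $\|\hat g-g\|=o_P(1)$.

**The bias.** By Lemma 5,
$$\mathsf E\hat\ell_j=\langle[\hat g_j],M_0-M(\bar\theta)\rangle+\Big\{\langle[\hat g_j],W\rangle-\sum_k\Big(\int\hat g_jc_{\bar\theta}\,e_k\Big)^{\!\top}E_k\iota_k\Big\}+O_P(\delta^{q+1}).$$
By (B.7), (B.8) and the constraint in Step 4, the first term is $(\theta_0-\bar\theta)_j+O_P(r^2+\delta^{q+1})$. By (B.4), (B.6) and (B.8), the term in braces is $O_P(\zeta\tau+\zeta r+r^2)$. So (B.3) gives
$$\mathsf E\hat\ell=\theta_0-\bar\theta+o_P(n^{-1/2}).\tag{B.9}$$

**The influence function.** Define $V_k\phi=(\int\phi\,e_k)^\top z_k$. By Lemma 5, these operators from $L^2(D_k)$ to $L^2(P_k)$ have bounded norms. We claim that, for each fixed $\phi$ extended by zero,
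$$\|V_k\phi-\phi\circ R_k\|_{L^2(P_k)}=o_P(1).$$
It suffices to take $\phi$ Lipschitz on $D_k$. Then $V_k\phi$ is uniformly bounded. Suppose that $y$ is accepted, that $R_k(y)\in D_k$, and that $\hat R_k(y)$ lies in a retained cell with block $\hat H$. Then
$$|V_k\phi(y)-\phi(R_k(y))|\le C(\delta+\zeta+\|\hat H-I\|).$$
For the other $y$, both functions vanish outside a set of probability $o_P(1)$. Each cell has probability $O(\delta^{d_k})$, so the claim follows from the first assertion of Lemma 5.

Finite sums of products are dense in $L^2(D)$, so the same convergence holds for $V_1\otimes V_2$ in $L^2(P_1\otimes P_2)$. It also holds in $L^2(P)$, because the functions involved vanish unless $(R_1,R_2)\in D^+$, where $c$ is bounded.

The nonconstant terms of $\hat\ell$ are
$$(V_1\otimes V_2)\hat g,\qquad-V_1\int\hat gc_{\bar\theta}\,dv,\qquad-V_2\int\hat gc_{\bar\theta}\,du.$$
Its constant terms add up to $\int gc+o_P(1)$. Comparing with (2.3), we obtain
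$$\mathsf E\|\hat\ell(Y_1,Y_2)-\ell(U_1,U_2)\|^2=o_P(1).\tag{B.10}$$

**Conclusion.** Conditionally on the first two subsamples, the average of $\hat\ell-\ell$ over the third has mean (B.9) and variance $o_P(1/n)$. Since $m=o(n)$, Part (1) follows. The central limit theorem gives the convergence in Part (2). The law of large numbers and (B.10) give Part (3).

Suppose that $t^\top\Sigma t=0$. Since $c>0$, formula (2.3) shows that $t^\top g(u,v)=a(u)+b(v)$ almost everywhere on the whole cube. This function vanishes when $u\notin D_1$ and when $v\notin D_2$, so it is zero. Then $t^\top=\int t^\top g\,\dot c^\top=0$.

Finally, the bounds above depend on the marginals only through Lemma 3, and the law of $(U_1,U_2)$ is fixed. The proof therefore applies along any sequence of marginals from a class as in Part (4). ∎

### B.4 Proof of Theorem 2

We use two observations.

*Changes of variables.* Suppose that, locally,
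$$c_\theta(u,v)=w_1(u,\theta)\,w_2(v,\theta)\,F_\theta(x(u,\theta),y(v,\theta)),$$
with smooth nonvanishing factors $w_k$ and smooth changes of coordinates $x,y$. By the chain rule, (2.2) implies
$$t^\top\dot F=L_1F+L_2F\tag{B.11}$$
almost everywhere on a box. Here $L_1$ is a differential operator in $x$ of order at most $q$, with measurable coefficients depending on $x$ only, and $L_2$ is its counterpart in $y$. They may have terms of order zero, but have none if $w_1=w_2=1$.

*Separation.* Suppose that an analytic function $G$ equals $p_1+p_2$ almost everywhere on a box. Suppose also that $p_1$ is a polynomial in $y$ and $p_2$ is a polynomial in $x$, both of bounded degree and with measurable coefficients. Choose interpolation nodes $y_i$ at which the identity holds for almost every $x$, with Lagrange polynomials $\pi_i$. Then, almost everywhere,
$$p_1(x,y)=\sum_i\pi_i(y)\big(G(x,y_i)-p_2(x,y_i)\big).$$
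So $p_1$ and $p_2$ agree almost everywhere with analytic functions, and with polynomials if $G$ is a polynomial.

**Kendall vector copulas.** The map $u\mapsto K_{d_1}(\prod_ju_j)$ is analytic, with positive derivative in $u_1$. Positivity and regularity in Assumption 1 follow from (3.1). By analytic continuation, $c_\theta|_D$ determines the nesting copula, and hence $\theta$.

Suppose that (2.2) holds. Apply the chain rule, and freeze all coordinates except $u_1$ and $v_1$ at values allowed by Fubini's theorem. This gives (2.2) for the nesting copula on a rectangle. We may thus assume $d_1=d_2=1$ and $t=1$.

*Clayton and Gumbel.* These copulas have the form $\varphi(x+y)$, with
$$\varphi(s)=s^{-1/\theta},\ \ x=u^{-\theta}-\tfrac12,\qquad\text{or}\qquad\varphi(s)=\exp(-s^{1/\theta}),\ \ x=(-\log u)^\theta,$$
and with $y$ defined in the same way from $v$. With $F=\varphi''$, equation (B.11) reads
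$$\dot F(x+y)=\sum_{j=0}^q\big(a_j(x)+b_j(y)\big)F^{(j)}(x+y).\tag{B.12}$$
Each $F^{(j)}/\varphi$ is a finite linear combination of real powers of $s$. The leading exponents at zero are distinct, so the $F^{(j)}$ are linearly independent. Also $\dot F/\varphi=\pi(s)\log s+\tilde\pi(s)$, where $\pi\neq0$ and $\tilde\pi$ are again such combinations.

Choose distinct points $y_0,\dots,y_q,y_*$ at which (B.12) holds for almost every $x$, and such that $\det(F^{(j)}(x+y_i))_{i,j}$ is not identically zero. By Cramer's rule, the $a_j$ extend meromorphically to the complex plane slit downward from the points $-y_0,\dots,-y_q$. In particular, they are meromorphic at $-y_*$.

Continue (B.12) with $y=y_*$ through the upper half-plane, and divide by $\varphi$. For small $s=x+y_*>0$, we obtain
$$\pi(s)\log s=\sum_is^{\beta_i}m_i(s),$$
a finite sum with real $\beta_i$ and with $m_i$ meromorphic at zero. Grouping the exponents modulo the integers shows that the right side is either zero or asymptotic to a constant times a power of $s$. The left side is neither, which is a contradiction.

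*Frank.* At $\theta=0$ we have $c=1$ and $\dot c=(1-2u)(1-2v)/2$, so (2.2) fails. For $\theta\ne0$, put
$$\lambda=e^{-\theta},\qquad x=e^{-\theta u},\qquad y=\frac{\lambda-e^{-\theta v}}{1-e^{-\theta v}}.$$
The density becomes
$$c=\frac{x\,w(y)}{(x-y)^2},\qquad w(y)=\frac{\theta(y-\lambda)(y-1)}{1-\lambda}.$$
Suppose that $(\dot w/w)c=L_1c+L_2c$, with $L_k1=0$. Define operators
$$\mathsf A\phi=x^{-1}L_1(x\phi),\qquad\mathsf B\phi=w^{-1}\big(L_2(w\phi)-\dot w\phi\big).$$
They satisfy
$$(\mathsf A+\mathsf B)(x-y)^{-2}=0,\qquad\mathsf A(1/x)=0,\qquad\mathsf B(1/w)=\partial_\theta(1/w).$$
Multiply the first identity by $(x-y)^{q+2}$ and apply separation. Expanding in powers of $x-y$ shows that $\mathsf A$ and $\mathsf B$ have polynomial coefficients. All three identities then hold between rational functions.

Integrate the first identity against a polynomial in $y$ over a large circle. Cauchy's formula gives $\mathsf A\partial=-\partial\mathsf B^\dagger$, where $\dagger$ denotes the formal adjoint. Taking adjoints and applying both sides to $1$ shows that $\mathsf A^\dagger1$ is a constant $b$. Hence $\mathsf A=b+\partial\mathsf N$, for an operator $\mathsf N$ with polynomial coefficients.

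The residue of $\mathsf A(1/x)$ at zero is $b$, so $b=0$. It follows that $\mathsf B^\dagger=-\mathsf N\partial$, that is, $\mathsf B=\partial\mathsf N^\dagger$. Thus $\mathsf B(1/w)$ is the derivative of a rational function, and has no residues. But $1/w$ has residue $-1/\theta$ at $\lambda$, so $\partial_\theta(1/w)$ has residue $1/\theta^2$ there. This is a contradiction.

**Student vector copulas.** The density (3.2) is positive and continuous on the open cube. Away from the centers of the two cubes, it is smooth in all its arguments and analytic in $(u,v)$. This region is connected when $d_1\ge2$, and the density is analytic on the whole open square when $d_1=1$. So $c_{\nu,\rho}|_D$ determines the copula.

The probability that the first coordinates of $U_1$ and $U_2$ lie on the same side of $1/2$ is $1/2+\arcsin(\rho)/\pi$, which identifies $\rho$. The density at the center is
$$(1-\rho^2)^{-d_1/2}\,\frac{\Gamma(\nu/2+d_1)\,\Gamma(\nu/2)}{\Gamma((\nu+d_1)/2)^2}.$$
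This is strictly decreasing in $\nu$, by strict concavity of the digamma function. Assumption 1 follows.

By reflection, we may take $\rho>0$. Use the coordinate $x=J_\nu(u)/\sqrt{\nu(1-\rho^2)}$, and the corresponding $y$. If the family is diffusive, then (B.11) holds for some $t=(t_\nu,t_\rho)\neq0$, with
$$F=Q^{-s},\qquad Q=1+\|x\|^2+\|y\|^2-2\rho x^\top y,\qquad s=\nu/2+d_1.$$

*The degrees of freedom.* Multiplying (B.11) by $Q^{s+q}$ gives
$$-\tfrac12t_\nu Q^q\log Q+2st_\rho\,x^\top y\,Q^{q-1}=p_1+p_2,\qquad p_k=Q^{s+q}L_kF.$$
Here $p_1$ is a polynomial in $y$ and $p_2$ is a polynomial in $x$, each of degree at most $2q$. By separation, we may apply $\partial_{x_1}^N\partial_{y_1}^N$ with $N>2q$. This annihilates every term but the first. On the other hand, $Q^{2N-q}\partial_{x_1}^N\partial_{y_1}^N(Q^q\log Q)$ is a polynomial, congruent modulo $Q$ to a nonzero multiple of $(\partial_{x_1}Q\,\partial_{y_1}Q)^N$. It is not zero, since $Q$ has no real linear factor. Therefore $t_\nu=0$, and we may take $t_\rho=1$. By separation, $p_1$ and $p_2$ are polynomials.

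*Polynomial coefficients.* We claim that, for every complex $x$, the polynomials $y\mapsto Q^{s+q}\partial_x^\alpha F$, $|\alpha|\le q$, are linearly independent. Suppose that a nontrivial combination vanishes. Its terms of highest order define a nonzero homogeneous polynomial that vanishes at $\xi=x-\rho y$ whenever $Q=0$. In terms of $\xi$,
$$\rho^2Q=\xi^\top\xi-2(1-\rho^2)x^\top\xi+\rho^2+(1-\rho^2)x^\top x.$$
The linear and constant parts cannot both vanish. So a generic complex line through the origin meets $\{Q=0\}$ at some $\xi\ne0$. The homogeneous polynomial then vanishes identically, which proves the claim.

The coefficients of $L_1$ thus solve a linear system with polynomial right side, whose matrix is polynomial and injective at every complex $x$. By the Nullstellensatz, its maximal minors generate the unit ideal, so it has a polynomial left inverse. Hence $L_1$, and likewise $L_2$, has polynomial coefficients. The identity $\partial_\rho F=L_1F+L_2F$ then holds on all of $\mathbb R^{d}$.

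*Reduction to one variable.* Averaging over simultaneous orthogonal transformations of $x$ and $y$, we may assume that both operators are orthogonally invariant. Averaging next over transformations of $y$ alone, we may replace $F$ with its spherical mean $\bar F$, a function of $\|x\|$ and $\|y\|$.

The part of $L_1$ that is homogeneous of degree $j$ acts on radial functions as $\|x\|^j$ times a real polynomial in $x^\top\nabla_x$. The same holds for $L_2$. Let $j$ be the largest degree at which either of these radial parts is nonzero, with $j=0$ if there is none.

As $\lambda\to\infty$, the function $\lambda^{2s}\bar F(\lambda x,\lambda y)$ converges with all its derivatives, for $x,y\ne0$, to $(2\rho\|x\|\|y\|)^{-s}\,\Psi(w)$, where
$$w=\log\frac{\|x\|}{\|y\|},\qquad\Psi(w)=G\Big(\frac{\cosh w}{\rho}\Big),\qquad G(z)=\mathbb E(z-\omega)^{-s}.$$
Here $\omega$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^{d_1}$. Note that $\partial_\rho\Psi=-\rho^{-1}\coth(w)\Psi'$. Passing to the limit in the equation gives
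$$e^{jw}\pi_1(\partial)\Psi+\pi_2(\partial)\Psi=0\quad\text{if }j>0,\qquad\coth(w)\Psi'=\pi_3(\partial)\Psi\quad\text{if }j\le0,\tag{B.13}$$
for real polynomials $\pi_i$, with $\pi_1$ and $\pi_2$ not both zero.

Let $\phi=\arccos\rho\in(0,\pi/2)$. Both identities continue analytically to $w=i\alpha$, $0<\alpha<\phi$. Since $\Pr(1-\omega\le\epsilon)\asymp\epsilon^{(d_1-1)/2}$, we have
$$|G^{(l)}(z)|\asymp(z-1)^{-s_0-l}\quad\text{as }z\downarrow1,\qquad s_0=s-(d_1-1)/2>0.$$
As $\sinh(i\phi)\ne0$, it follows that $|\Psi^{(l)}(i\alpha)|\asymp(\phi-\alpha)^{-s_0-l}$ as $\alpha\uparrow\phi$. The coefficients of the highest derivative in (B.13) must therefore cancel at $w=i\phi$.

In the first case, this makes $e^{ij\phi}$ real, although $\phi/\pi$ is irrational. In the second case, it makes $\coth(i\phi)=-i\cot\phi$ real. Both are impossible. ∎

### B.5 Proof of Proposition 1

We use a random perturbation that is too fine to be detected, in the manner of Ritov and Bickel (1990). Let $\Xi$ be white noise on $\mathbb R^{d_1}$, convolved with a smooth radial function supported in the ball of radius $1/2$. Normalize it so that $\nabla\Xi(x)\sim N(0,I)$. Its gradients at points more than one apart are independent.

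Put $h=n^{-2/d_1}/\log n$. By Fernique's theorem and a union bound over unit cubes, there is an $L$ such that
$$\|\nabla\Xi\|+\|D^2\Xi\|\le L\sqrt{\log n}\quad\text{on }[0,1/h]^{d_1},$$
with probability tending to one. Let $\sigma=h/(L\sqrt{\log n})$. Draw $(U_1,U_2)$ from the Gaussian vector copula with parameter $\theta$, independently of $\Xi$, and set
$$Y_1=\Phi^{-1}(U_1)+\sigma\nabla\Xi(U_1/h),\qquad Y_2=\Phi^{-1}(U_2).$$
On the event above, the map defining $Y_1$ is a gradient, with Jacobian at least $(\sqrt{2\pi}-1)I\ge I$. Given $\Xi$, the vector $Y_1$ therefore has vector rank $U_1$, and its distribution belongs to $\mathcal P$. So the parameter is $\theta$.

Since $n^2h^{d_1}\to0$, the $n$ sampled ranks $U_{1i}$ are more than $h$ apart with probability tending to one. The perturbations are then independent $N(0,\sigma^2I)$ vectors. Hence the law of the sample, mixed over $\Xi$ conditioned on the event above, is within $o(1)$ in total variation of the law of an i.i.d. sample with
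$$P_1=N(0,(1+\sigma^2)I)\in\mathcal P\qquad\text{and parameter}\qquad\theta/b_n,\quad b_n=\sqrt{1+\sigma^2}.$$

For $d_1\ge9$, we can choose $t_n\to\infty$ with $t_nn^{-1/2}=o(\sigma^2)$. Let
$$\pi_n(\theta)=\sup_{P_1\in\mathcal P}\Pr\big(|\hat\theta-\theta|>t_nn^{-1/2}\big).$$
This function is lower semicontinuous, and hence measurable. The comparison above gives
$$\pi_n(\theta)+\pi_n(\theta/b_n)\ge1-o(1),$$
uniformly on compact subsets of $(0,1)$.

Suppose that $\pi_n\to0$ pointwise on a compact set $E$ of positive measure. Integrate the last inequality over $E\cap b_nE$. The left side tends to zero by dominated convergence, while the right side tends to $|E|$. This contradiction proves the proposition. ∎
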